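# Recoding on Contact for Asymptotically Optimal Recovery Delay

Claude

*Autonomous unpublished manuscript*

**Abstract—**A data object of unit size is stored on $n$ mobile nodes under a total storage budget $T$, and a data collector meets each node at Poisson rate $\lambda$. When the stored data is static, a small expected delay and reliable recovery by a deadline call for different allocations. We ask what is gained if the storage nodes recode their data when they meet one another. In our protocol each node holds one packet, and XORs into it a packet received from another node. For fixed $T\ge1$ and $n\to\infty$, if every meeting is used, the recovery delay converges to the constant $1/(\lambda T)$. No causal protocol has a smaller expected delay or meets an earlier deadline reliably. We show that static allocations stay bounded away from this expected delay at every noninteger budget. For $T>1$ and a fixed recoding rate per node, we find the limiting delay exactly, in terms of the areas enclosed by a family of plane curves. With the same transfers and packet size, no code has a smaller limiting delay, even if it is nonlinear and knows all contacts in advance.

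## I. Introduction

Suppose that a data object of unit size has been encoded and placed on $n$ mobile storage nodes, using a total storage of at most $T$. At some later time, a data collector starts to look for it. The collector meets each node at the times of an independent Poisson process of rate $\lambda$, and reads everything that the node holds. The recovery delay $D$ is the time it takes to gather enough data to decode.

This model is due to Leong, Dimakis, and Ho [1], who studied two measures of performance:

1. the **recovery probability** $\mathbb P[D\le d]$ for a deadline $d$, and
2. the **expected recovery delay** $\mathbb E[D]$.

They found that the two pull in different directions. At an integer budget, replication minimizes the expected delay among symmetric allocations, whereas reliable recovery in a large network requires the budget to be spread thinly. Spreading is slower on average because the collector keeps meeting nodes that it has already read.

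In [1] the stored data is *static*: it does not change after dissemination. Yet in the same model every pair of storage nodes continues to meet at rate $\lambda$. These meetings cannot add storage, but they can change what a node holds before the collector meets it again. We ask how much this reduces the delay, and how much communication the reduction costs.

### A. Our Contribution

We study a protocol in which every node holds a single coded packet. When two nodes meet, one may send its packet to the other, which replaces its own packet by the XOR of the two. The nodes know nothing about the collector. Each step is invertible, so the protocol can run indefinitely without losing data. All limits below are for a fixed budget and $n\to\infty$.

If every meeting is used, then $D$ converges to $1/(\lambda T)$ for every $T\ge1$. This is both the smallest expected delay and the earliest reliable deadline available to any causal protocol. To compare it with static storage, we prove a lower bound on the expected delay of *all* static allocations, symmetric or not. The bound exceeds $1/(\lambda T)$ at every noninteger budget.

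Our main result concerns a bounded amount of communication. If $T>1$ and each node receives packets at a fixed rate $\mu\lambda$, then $\lambda D$ converges to an explicit constant $\Delta(T,\mu)$. No other code does better in the limit with the same transfers and packet size. For large $\mu$, the excess of $\Delta(T,\mu)$ over $1/T$ is asymptotic to $1/(\mu T)$. Any protocol that has the same traffic and acts independently of the collector needs asymptotically at least half of this excess to recover reliably.

### B. Other Related Work

The recovery probability of static allocations is studied in detail in [2]. Adding received packets into a small buffer is the accumulator rule of Lun et al. [3]. Haeupler and Médard [4] showed that a one-packet buffer gives order-optimal dissemination in several models, over fields that grow with the network. The closest result to ours is by Haeupler, Kim, and Médard [5]: over such fields, the rule attains the min-cut of any schedule that is independent of the coding coefficients. They leave open the evaluation of this min-cut. For the present model we evaluate it to first order, and show that the binary field suffices to attain it. Growth codes [6] also mix stored data among nodes, with the aim of partial recovery. Coded epidemic routing has been analyzed through differential-equation approximations in [7].

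The stored packets in our protocol perform the transvection walk. Its mixing is studied in [8], [9], and [9] shows that over large fields a fixed set of rows typically has full rank after $O(n\log n)$ steps. We need the rank of rows read *along* the walk, including when it makes only $O(n)$ steps. Nahum et al. [10] study a related undirected min-cut problem for random circuits, in which a measurement severs a wire.

Our proof borrows three ideas: the EXIT function of a linear code [11], the pinning of random coordinates used to obtain field-independent ranks of sparse matrices [12], and the identification of a mean-field limit through a Hamilton–Jacobi equation [13].

Section II states the results, and Section III compares them numerically. All proofs are in the appendix.

## II. Theoretical Analysis

The following notation is used throughout.

| Symbol | Meaning |
|---|---|
| $n$ | number of storage nodes, $n\ge2$ |
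| $\lambda$ | contact rate of each pair of nodes, including the collector |
| $T$ | total storage budget, $T\ge1$ |
| $\mu$ | recoding rate: each node receives packets at rate $\mu\lambda$ |
| $D$ | recovery delay, measured from the start of recovery (time $0$) |

The contact processes of different pairs are independent. As in [1], transfers are instantaneous and coding coefficients are not charged to the budget. A deadline $d$ is *reliable* for a sequence of protocols if $\mathbb P[D\le d]\to1$ as $n\to\infty$.

### A. Lower Bounds for General and Static Storage

A *causal protocol* may move and recode data in any way, provided that the stored amounts satisfy $\sum_i x_i(t)\le T$ at all times. Its decisions may depend on all past contacts, including those of the collector, but not on future contacts or on the value of the object. Recovery requires the collector to read at least one unit of data in total.

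**Lemma 1.** *Every causal protocol satisfies $\mathbb E[D]\ge 1/(\lambda T)$ and $\mathbb P[D\le d]\le\lambda Td$.*

Static allocations are more limited. Markov's inequality gives them the familiar bound $\mathbb P[D\le d]\le T(1-e^{-\lambda d})$, so a reliable deadline must satisfy

$$\lambda d\ \ge\ \ln\frac{T}{T-1}. \tag{1}$$

Maximal spreading makes every larger deadline reliable. For the expected delay we have the following bound, in which $\psi=\Gamma'/\Gamma$ is the digamma function and the budget is parametrized as in [1].

**Theorem 1.** *Write $T=a+1-\frac1\ell$ with $a\in\mathbb Z^+$ and real $\ell\ge1$. Every static allocation, on any number of nodes, satisfies*

$$\lambda\,\mathbb E[D]\ \ge\ \psi\big((a+1)\ell\big)-\psi(a\ell).$$

*The right side is strictly greater than $1/T$ when $T$ is not an integer. If $\ell$ is an integer and $n\ge\ell T$, equality is attained by storing $1/\ell$ on each of $\ell T$ nodes.*

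In particular, the conjecture in [1] that some symmetric allocation is optimal holds when $\ell$ is an integer and $n\ge \ell T$.

### B. Recoding at Every Contact

The *XOR protocol* with rate $0<\mu\le\frac{n-1}{2}$ works as follows.

1. The object is split into $k=\lceil n/T\rceil$ equal pieces. It is encoded into $n$ packets by a matrix $G$, chosen uniformly among the $n\times k$ binary matrices of rank $k$. Each node stores one packet.
2. Each later meeting of two storage nodes is used with probability $2\mu/(n-1)$. A fair coin selects the sender. The receiver replaces its packet by the XOR of the two packets.

The total storage is $n/k\le T$, and the expected traffic among the storage nodes is at most $\mu\lambda T$ per unit time. Row additions preserve the distribution of $G$. Recovery may therefore start at any fixed time after dissemination, and the distribution of $D$ is the same.

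**Theorem 2.** *Fix $T\ge1$ and use every meeting, that is, $\mu=\frac{n-1}2$. Then, as $n\to\infty$,*

$$\mathbb E\left|D-\frac1{\lambda T}\right|\to0 .$$

Thus the expected delay meets the bound of Lemma 1 in the limit, and every deadline beyond $1/(\lambda T)$ is reliable. This holds even at $T=1$, where there is no redundancy and static storage has no reliable deadline.

### C. Recoding at a Fixed Rate

Using every meeting creates traffic proportional to $n$. We now fix $\mu$, so that the traffic of the whole network stays bounded. On the unit square, define

$$H(c,p)\triangleq cp\,\big(1+\mu(1-c)(1-p)\big).$$

For $0\le h<1$, let $\Omega(h)$ be the connected component of $\{(c,p)\in[0,1]^2:H(c,p)>h\}$ that contains $(1,1)$. Let $A_\mu(h)$ be its area, and set $A_\mu(1)=0$. Equation (9) in the appendix expresses this area as a single integral.

Regard the $n$ packets present at time $0$ as independent unknowns, and let $r(t)$ be the rank of the combinations that the collector has read by time $t/\lambda$.

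**Theorem 3.** *Fix $\mu>0$. For each $t>0$, as $n\to\infty$,*

$$\frac{r(t)}n\ \to\ R_\mu(t)\triangleq\min_{0\le h\le1}\big(ht+A_\mu(h)\big)\qquad\text{in probability.}$$

*For each fixed $T>1$, we have $\mathbb E|\lambda D-\Delta(T,\mu)|\to0$, where*

$$\Delta(T,\mu)\triangleq\max_{0<h\le1}\frac{1/T-A_\mu(h)}{h}.$$

Setting $\mu=0$ gives $A_0(h)=1-h+h\ln h$ and $R_0(t)=1-e^{-t}$, and the formula returns the static value (1).

Next we compare XOR with other codes. A *one-packet code* stores an object from $\Sigma^k$, where $\Sigma$ is any finite alphabet with at least two symbols, and keeps one symbol of $\Sigma$ on each node. The initial symbols are arbitrary functions of the object. At each transfer, the receiver's new symbol is an arbitrary function of its old symbol and the sender's symbol. All these functions may depend on the entire schedule of contacts, past and future.

**Theorem 4.** *Fix $\mu>0$ and $T>1$. For any sequence of one-packet codes that use the transfers of the XOR protocol, $\mathbb P[\lambda D\le t]\to0$ for every $t<\Delta(T,\mu)$.*

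The formula in Theorem 3 has the following consequences.

**Corollary 1.** *Fix $T>1$.*

1. *$\Delta(T,\mu)$ is nonincreasing in $\mu$, and is less than $\ln\frac T{T-1}$ for every $\mu>0$.*
2. *As $\mu\to\infty$, $\ \Delta(T,\mu)=\frac1T\big(1+\frac1\mu\big)+O(\mu^{-2})$.*
3. *If $\mu\ge8$, the concave function $R_\mu$ fails to be differentiable at some $t>0$.*

The slope of $R_\mu$ is the limiting fraction of readings that increase the rank. Part 3 says that under sufficiently fast recoding this fraction drops abruptly at some moment, whereas without recoding it decays smoothly as $e^{-t}$.

Finally, we allow other schedules and packet sizes. A causal protocol is *oblivious* if its behavior is independent of the collector's contacts.

**Theorem 5.** *Let $\mu>0$. Suppose that an oblivious protocol transfers an expected amount of at most $\mu\lambda Td$ among the storage nodes during $[0,d]$. Then, for every $n$,*

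$$\mathbb P[D\le d]\ \le\ T\mu\big(1-e^{-1/\mu}\big)\big(\lambda d+\mu^{-2}\big).$$

A reliable deadline for such protocols must satisfy $\lambda d\ge\frac1T\big(1+\frac1{2\mu}\big)-O(\mu^{-2})$. The excess delay in Corollary 1 is therefore optimal among them up to a factor that tends to $2$.

## III. Numerical Comparison

Table I evaluates the formulas at several budgets for which Theorem 1 is exact. The two static columns are attained by different allocations. The last column is attained in both senses by one protocol.

**Table I.** Limiting delays, in units of $1/\lambda$.

| $T$ | Static: least expected delay | Static: threshold for reliable deadlines | XOR at every meeting: both |
|---|---|---|---|
| $1$ | $1.000$ | $\infty$ | $1.000$ |
| $3/2$ | $0.833$ | $1.099$ | $0.667$ |
| $5/3$ | $0.783$ | $0.916$ | $0.600$ |
| $2$ | $0.500$ | $0.693$ | $0.500$ |
| $5/2$ | $0.450$ | $0.511$ | $0.400$ |

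## IV. Conclusion

In a large network, one XOR at each meeting removes the conflict between a small expected delay and an early reliable deadline. With a fixed recoding rate and $T>1$, the limiting delay has an exact formula, and larger alphabets or nonlinear codes do not improve it.

We have not closed the factor of $2$ between Corollary 1 and Theorem 5; transfers at regular intervals may do better than Poisson transfers. Nor have we determined the best recovery probability for deadlines earlier than $1/(\lambda T)$, where that of the XOR protocol tends to zero.

## Appendix: Proofs of Theorems

We rescale time so that $\lambda=1$.

### Proof of Lemma 1

Let $Q(t)$ be the total amount read by time $t$. Then $Q(t)-\int_0^t\sum_i x_i(s)\,ds$ is a martingale, and the integral is at most $Tt$. If $\mathbb E[D]<\infty$, optional stopping gives $1\le\mathbb E[Q(D)]\le T\,\mathbb E[D]$. Also, $\mathbb P[D\le d]\le\mathbb E[Q(d)]\le Td$. ∎

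### Proof of Theorem 1

We may assume that $\sum_ix_i\ge1$. Put $z_i=\min(\ell x_i,1)$ and $M=\sum_iz_i$, so that $M+1\le(a+1)\ell$. Write $x(C)$ and $z(C)$ for sums over a set $C$ of nodes. Note that $x(C)\ge1/\ell$ implies $z(C)\ge1$.

List the nodes in order of first contact. Cut this list greedily into blocks $C_1,\dots,C_N$, each a shortest run of $x$-weight at least $1$, followed by a remainder $C_0$ with $x(C_0)<1$. Then $1\le N\le a$, and $C_1$ is the set of nodes contacted by time $D$.

Permuting the blocks produces an equally likely list with the same blocks. Hence $\mathbb E[z(C_1)]=\mathbb E[\bar z]$, where $\bar z=(M-z(C_0))/N\ge1$ is the average over the blocks.

Let $C'$ be the shortest suffix of the list with $x(C')\ge1$. It contains $C_0$, and by reversal it has the same distribution as $C_1$. We claim that

$$a\bar z+z(C')\ge M+1.$$

If $N<a$, this follows from $a\bar z\ge N\bar z+1$ and $z(C')\ge z(C_0)$. If $N=a$, then $x(C_0)\le1-1/\ell$, so $x(C'\setminus C_0)\ge1/\ell$ and $z(C')\ge z(C_0)+1$. Taking expectations in the claim gives

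$$\mathbb E[z(C_1)]\ \ge\ y\triangleq\frac{M+1}{a+1}.$$

Let $Z$ be the $z$-weight of the nodes not yet contacted. Since $\psi$ is concave and $\psi(Z+1)-\psi(Z)=1/Z$, a first contact with a node $i$ having $z_i>0$ lowers $\psi(Z+1)$ by at most $z_i/Z$. So $\psi(Z+1)$ decreases at expected rate at most $1$. By optional stopping and Jensen's inequality,

$$\mathbb E[D]\ \ge\ \psi(M+1)-\mathbb E\big[\psi(M+1-z(C_1))\big]\ \ge\ \psi\big((a+1)y\big)-\psi(ay).$$

The last expression decreases in $y$, because

$$v\psi'(v)=\int_0^\infty e^{-s}\,\frac{s/v}{1-e^{-s/v}}\,ds$$

decreases in $v$. Since $y\le\ell$, the bound follows.

Let $v=(a+1)\ell$. If $\ell>1$, strict concavity gives

$$\psi(v)-\psi(v-\ell)>\ell\big(\psi(v)-\psi(v-1)\big)=\frac{\ell}{v-1}=\frac1T.$$

If $\ell$ is an integer, the expected time to meet $\ell$ out of $v-1=\ell T$ nodes is $\sum_{i=v-\ell}^{v-1}1/i=\psi(v)-\psi(v-\ell)$. ∎

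### Preliminaries for Theorems 2–4

If $G$ were uniform among all binary matrices, any $r$ independent combinations of its rows would fail to have rank $k$ with probability at most $2^{k-r}$. Conditioning on $G$ having rank $k$ only reduces this probability. Since $G$ is independent of the contacts,

$$\mathbb P[D>t\mid\text{all transfers and readings}]\le2^{k-r(t)},\qquad\text{and } D>t\text{ if }r(t)<k. \tag{2}$$

We study $r(t)$ over an arbitrary field $\mathbb F$, since Theorem 4 needs this. A transfer from $j$ to $i$ acts on $w\in\mathbb F^n$ by $w_i\leftarrow\alpha w_i+\beta w_j$. The pairs $(\alpha,\beta)$ are i.i.d. and have nonzero entries. The XOR protocol is the case $\mathbb F=\mathbb F_2$.

Let $W_t\subseteq\mathbb F^n$ be the space of contents at time $t$ that are consistent with all readings so far being zero. Thus $W_0=\mathbb F^n$, a transfer acts on $W_t$ invertibly, and a reading of node $i$ intersects it with $\{w_i=0\}$. We have $\dim W_t=n-r(t)$.

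For a subspace $W$ and a set $S$ of nodes, let $W(S)$ consist of the vectors of $W$ supported in $S$, and let $\kappa(S)=\dim W(S)$. The support of a subspace is the union of the supports of its vectors. Let $S_c$ contain each node independently with probability $c$, independently of everything else. Define

$$U_W(c)=\frac{\mathbb E[\kappa(S_c)\mid W]}n,\qquad X=\frac{|\operatorname{supp}W(S_c)|}n,\qquad Y=\frac{|S_c|}n .$$

**Lemma 2.** *The polynomial $U_W$ is convex on $[0,1]$, with $U_W(0)=0$, $0\le U_W'\le1$, and $\mathbb E[X\mid W]=c\,U_W'(c)$. For $0<c\le 1$, the function $u_n(t,c)=\mathbb E[U_{W_t}(c)]$ satisfies*

$$\partial_tu_n+c\,\partial_cu_n+\mu B_n=\rho_n,\qquad B_n\triangleq\frac n{n-1}\cdot\frac{1-c}c\,\mathbb E[X(Y-X)], \tag{3}$$

*where $X$ is computed from $W_t$. Moreover $0\le B_n\le\frac14$, $\rho_n\ge0$, and $\int_0^1\rho_n\,dc\le\frac\mu{n-1}$.*

*Proof.* Differentiation gives $U_W'(c)=\frac1n\sum_i\mathbb E[\kappa(S_c\cup\{i\})-\kappa(S_c\setminus\{i\})]$. Each difference is $0$ or $1$. Node $i$ lies in $\operatorname{supp}W(S_c)$ exactly when $i\in S_c$ and this difference is $1$. This proves the claims about $U_W'$ and $X$.

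Choose a uniform ordered pair $(i,j)$ of distinct nodes and put $S'=S_c\setminus\{i,j\}$. Let $P\subseteq\mathbb F^2$ be the projection of $W(S'\cup\{i,j\})$ onto coordinates $i,j$. For $I\subseteq\{i,j\}$,

$$\kappa(S'\cup I)=\kappa(S')+\dim P(I).$$

Call $P$ *oblique* if it is a line other than the two axes. The second difference of $\kappa$ in $i$ and $j$ is $1$ if $P$ is oblique, and $0$ otherwise. Therefore $U_W''=(n-1)\,\mathbb P[P\text{ oblique}]\ge0$.

A reading of node $i$ lowers $\kappa(S_c)$ by one exactly when $i\in\operatorname{supp}W(S_c)$. So readings contribute $-\mathbb E[X]=-c\,\partial_cu_n$ to $\partial_tu_n$.

A transfer from $j$ to $i$ preserves $\kappa(S')$ and acts invertibly on $P$, so it matters only when $P$ is a line. The average of $\dim P(I)$ over $I=S_c\cap\{i,j\}$ is $c$ for an axis and $c^2$ for an oblique line. The transfer fixes the $i$-axis, makes the $j$-axis oblique, and may turn an oblique line into the $j$-axis. Transfers occur at total rate $n\mu$, so they contribute

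$$-\mu c(1-c)\,\mathbb P[P\text{ is the }j\text{-axis}]+\rho_n,\qquad\text{where}\quad 0\le\rho_n\le\frac{\mu\,\partial_c^2u_n}{n-1}.$$

Given $i,j\in S_c$, the space $P$ is the $j$-axis exactly when $j$ lies in $\operatorname{supp}W(S_c)$ and $i$ does not. Hence $c^2\,\mathbb P[P\text{ is the }j\text{-axis}]=\frac n{n-1}\mathbb E[X(Y-X)]$. This gives (3) and $0\le B_n\le c(1-c)$. The bound on $\int\rho_n$ follows from $\int_0^1\partial_c^2u_n\,dc\le1$. ∎

**Lemma 3.** *Let $W$ be a random subspace and $u=\mathbb E[U_W]$. Suppose that $\mathbb E|\kappa(S_c)/n-u(c)|\le\sigma$ for all $c$, where $0<\sigma<1$. Then*

$$\int_0^1\Big|\mathbb E[X(Y-X)]-c^2u'(c)\big(1-u'(c)\big)\Big|\,dc\ \le\ 6\sqrt\sigma+n^{-1/2}.$$

*Proof.* Obtain $S^-$ from $S_c$ by deleting each element independently with probability $\epsilon=\sqrt\sigma$. Then $\kappa(S_c)-\kappa(S^-)$ is at most the number of deleted elements of $\operatorname{supp}W(S_c)$. Averaging over the deletions and using convexity,

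$$\epsilon X\ \ge\ u(c)-u(c-c\epsilon)-Z\ \ge\ c\epsilon\,u'(c-c\epsilon)-Z$$

for a random variable $Z$ with $\mathbb E|Z|\le2\sigma$. Since $\mathbb E[X]=cu'(c)$,

$$\mathbb E|X-cu'(c)|=2\,\mathbb E\big[(cu'(c)-X)_+\big]\le2\big(u'(c)-u'(c-c\epsilon)\big)+\frac{4\sigma}\epsilon .$$

The integral of $u'(c)-u'(c-c\epsilon)$ over $[0,1]$ is $u(1)-u(1-\epsilon)/(1-\epsilon)\le\epsilon$. So $\int_0^1\mathbb E|X-cu'|\,dc\le6\sqrt\sigma$. Finally,

$$|X(Y-X)-cu'(c-cu')|\le|X-cu'|+|Y-c|,$$

and $\mathbb E|Y-c|\le n^{-1/2}$. ∎

### Proof of Theorem 2

Fix $t<1$ and integrate (3) over $[0,t]\times[0,1]$. Since $\mu=(n-1)/2$, we get $\iint B_n=O(1/n)$.

Write $U_s=U_{W_s}$. For a fixed subspace, adding a node to $S$ changes $\kappa(S)$ by at most one. By the Efron–Stein inequality, Lemma 3 therefore applies conditionally on $W_s$ with $\sigma=n^{-1/2}$. Since $B_n\ge(1-c)\,\mathbb E[X(Y-X)]$, it follows that

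$$\mathbb E\int_0^t\!\!\int_0^1c^2(1-c)\,U_s'(c)\big(1-U_s'(c)\big)\,dc\,ds\to0. \tag{4}$$

Let $\xi_s=U_s'(1)=|\operatorname{supp}W_s|/n$ and $\omega_s=U_s(1)=\dim W_s/n$. By convexity, $U_s'\le\xi_s$. On the interval $[\omega_s/4,\,1-\omega_s/4]$, the integral of $U_s'$ is at least $\omega_s/2$, and $c^2(1-c)\ge(\omega_s/4)^3$. So the inner integral in (4) is at least $(1-\xi_s)\,\omega_s^4/128$.

There are $nt+o(n)$ readings by time $t$. Thus $\omega_s\ge(1-t)/2$ for all $s\le t$, with probability tending to one. Hence $\mathbb E\int_0^t(1-\xi_s)\,ds\to0$. This quantity is $1/n$ times the expected number of readings that do not increase the rank. Therefore

$$r(t)/n\to t\quad\text{in probability, for every }t<1. \tag{5}$$

For $T>1$, (2) and (5) give $D\to1/T$ in probability.

To treat $T=1$ and to bound the tail of $D$, follow one nonzero binary vector through the transfers, and kill it when a reading finds a $1$. When its weight is $j$, the weight rises by one at rate $j(n-j)/2$ and falls by one at rate $j(j-1)/2$. The vector is killed at rate $j$. The generator of this killed chain, applied to $f(j)=1/j$, is at most

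$$-\frac{n-j}{2(j+1)}+\frac12-1\ \le\ -\frac{n-j}{4j}-\frac12\ \le\ -\frac n4f(j).$$

Since $1/n\le f\le1$, the vector survives for a time $s$ with probability at most $ne^{-ns/4}$. A union bound gives

$$\mathbb P[W_{t+s}\ne\{0\}\mid W_t]\le n\,2^{\dim W_t}e^{-ns/4}. \tag{6}$$

Recovery is certain once $W_t=\{0\}$. Taking $t=1-\epsilon$ and $s=8\epsilon$, we see from (5) and (6) that $\mathbb P[D>1+7\epsilon]\to0$. Together with (2) and (5), this gives $D\to1$ in probability when $T=1$.

For every $T$, (6) with $t=0$ gives $\mathbb P[D>s]\le n2^ne^{-ns/4}$. So the delays are uniformly integrable, and convergence in mean follows. ∎

### Proof of Theorem 3

We first express the limiting rank as the value of a control problem, and then solve that problem. Put $m(c)=\mu c(1-c)$, so that $H(c,p)=cp+m(c)p(1-p)$. For a measurable control $q:[0,t]\to[0,1]$, let

$$\dot c=b(c,q)\triangleq-c-m(c)(1-2q),\qquad c(0)=c_0,$$

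$$J(c_0,q)\triangleq c(t)-\int_0^tm(c)\,q^2\,ds .$$

The flow keeps $c$ in $[0,1]$. Direct expansion gives

$$p\,b(c,q)-m(c)q^2=-H(c,p)-m(c)(p-q)^2. \tag{7}$$

**Lemma 4.** *For fixed $\mu>0$ and $t>0$, over any field and for any law of the nonzero coefficients, $r(t)/n\to1-\sup_qJ(1,q)$ in probability.*

*Proof.* For $W=W_t$, the number $\kappa(S)$ is the dimension of the space of initial vectors whose readings all vanish and whose final value is supported in $S$. One extra reading imposes one linear equation. One extra transfer leaves unchanged the trajectories of all vectors in a subspace of codimension at most one. In both cases $\kappa(S)$ changes by at most one.

The Poincaré inequality for Poisson processes [14, Thm. 18.7] bounds the variance of such a function by the expected number of points, here $n(1+\mu)t$. The randomness of $S_c$ adds at most $n$. So $\kappa(S_c)/n$ has standard deviation $O(n^{-1/2})$, uniformly in $c$ and over bounded times.

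Let $e_n=\partial_tu_n+H(c,\partial_cu_n)$. By (3),

$$e_n=\mu\big(c(1-c)\,\partial_cu_n\,(1-\partial_cu_n)-B_n\big)+\rho_n.$$

The first term is bounded, and by Lemma 3 it tends to zero in $L^1([0,t]\times[\eta,1])$ for every $\eta>0$. Thus $\epsilon_n\triangleq\int_0^t\!\int_0^1|e_n|\to0$.

Differentiate $u_n(t-s,c(s))$ along a controlled path, and use (7) and $u_n(0,c)=c$. With $p(s)=\partial_cu_n(t-s,c(s))\in[0,1]$, we obtain

$$u_n(t,c_0)=J(c_0,q)+\int_0^tm(c)(p-q)^2\,ds+\int_0^te_n(t-s,c(s))\,ds. \tag{8}$$

We apply (8) both to a fixed control $q$ and to the feedback control $q=p$. In both cases the derivative of the drift with respect to $c$ is at least $-(1+\mu)$. For the feedback control this uses convexity, since the additional term is $2m(c)\,\partial_c^2u_n\ge0$. Hence $\partial c(s)/\partial c_0\ge e^{-(1+\mu)t}$. By a change of variables, the last term of (8) has norm at most $e^{(1+\mu)t}\epsilon_n$ in $L^1(dc_0)$.

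Up to this error, a fixed control gives $u_n(t,c_0)\ge J(c_0,q)$, and the feedback control gives $u_n(t,c_0)\le\sup_qJ(c_0,q)$. Both $u_n$ and $J$ are Lipschitz in $c_0$, uniformly in $n$ and $q$. Average over $c_0\in[1-\eta,1]$, let $n\to\infty$, and then let $\eta\to0$. This gives $u_n(t,1)\to\sup_qJ(1,q)$. Since $u_n(t,1)=1-\mathbb E[r(t)]/n$, the variance bound completes the proof. ∎

**Lemma 5.** *For $\mu>0$ and $t>0$, we have $1-\sup_qJ(1,q)=R_\mu(t)$.*

*Proof. Step 1: the regions.* Write $c=xe^\theta$ and $p=xe^{-\theta}$. Then

$$H=g(x)-2\mu x^3(\cosh\theta-1),\qquad g(x)\triangleq x^2\big(1+\mu(1-x)^2\big).$$

So $H$ decreases with $|\theta|$ along each hyperbola $cp=x^2$, and equals $x^2$ where the hyperbola leaves the square.

For $0<h<1$, let $x_h$ be the largest root of $g(x)=h$ in $[0,1]$. It satisfies $x_h<\sqrt h$, and $\Omega(h)=\{H>h,\ cp>x_h^2\}$. This region is bounded by the sides $c=1$ and $p=1$, and by an arc $\gamma_h$ of the curve $H=h$. The arc runs from $(1,h)$ through $(x_h,x_h)$ to $(h,1)$. The area element is $2x\,dx\,d\theta$, so

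$$A_\mu(h)=1-h+h\ln h+4\int_{x_h}^{\sqrt h}x\,\operatorname{arcosh}\Big(1+\frac{g(x)-h}{2\mu x^3}\Big)\,dx. \tag{9}$$

The arc $\gamma_h$ contains a critical point of $H$ exactly when $g'(x_h)=0$. Since $g'(x)=2x\big(1+\mu(1-x)(1-2x)\big)$, this never happens for $\mu<8$. For $\mu\ge8$ it happens only at

$$h_*=g(1-\zeta)=\frac{(1-\zeta)^3}{1-2\zeta},\qquad\text{where }\ \zeta=\frac{1-\sqrt{1-8/\mu}}4. \tag{10}$$

Call every other $h\in(0,1)$ *regular*.

*Step 2: travel times.* Start the system

$$\dot c=-\partial_pH=b(c,p),\qquad\dot p=\partial_cH \tag{11}$$

at $(1,h)$, and let $\tau(h)$ be the first time at which $p=1$. The system conserves $H$ and follows $\gamma_h$ at speed $|\nabla H|$. Thus $\tau(h)$ is finite at regular $h$. It is continuous there because $\dot p=1$ when $p=1$. Near a regular value, $x_h$ is smooth in $h$ and the arcs $\gamma_h$ sweep out the differences of the regions $\Omega(h)$. The coarea formula gives

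$$A_\mu'(h)=-\int_{\gamma_h}\frac{dl}{|\nabla H|}=-\tau(h).$$

As $h\uparrow1$, we have $\tau(h)\to0$. The paths with $h=0$ and $h=h_*$ never reach $p=1$. By continuous dependence on initial conditions, $\tau(h)\to\infty$ as $h$ decreases to either of these values.

Suppose that $\tau(h)=t$, and use the control $q=p$ along (11). Then

$$1-J(1,q)=\int_0^t\big(c+m(c)(1-p)^2\big)\,ds=\int_0^t\big(H-(1-p)\dot c\big)\,ds=ht+A_\mu(h). \tag{12}$$

The last equality is Green's theorem, since $(1-p)\,dc$ vanishes on the two straight sides of $\Omega(h)$.

*Step 3: $1-\sup J\le R_\mu(t)$.* Since $\Omega(h)=\bigcup_{h'>h}\Omega(h')$, the function $A_\mu$ is nonincreasing and right-continuous. It is therefore lower semicontinuous, and $ht+A_\mu(h)$ attains its minimum. Also $A_\mu(h)\to0$ as $h\uparrow1$.

At regular points the derivative of $ht+A_\mu(h)$ is $t-\tau(h)$. This is negative just to the right of $0$ and of $h_*$, and positive just to the left of $1$. So every minimizer is regular and satisfies $\tau(h)=t$. By (12), some control attains the minimum value.

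*Step 4: $1-\sup J\ge R_\mu(t)$.* The controls lie in a compact interval, the drift is affine in $q$, and the running cost is convex in $q$. So an optimal control exists [15, Ch. III]. By Pontryagin's maximum principle [15, Ch. II], there is an adjoint function $p$ such that $q$ maximizes the expression (7) at almost every time, and

$$\dot p=\partial_cH+m'(c)(p-q)^2,\qquad p(t)=1.$$

For $s>0$ we have $0<c(s)<1$, so $q$ is the point of $[0,1]$ nearest to $p$. The resulting right side is locally Lipschitz in $p$. It equals $1$ at $p=1$ and $0$ at $p=0$. Hence $0<p<1$ on $[0,t)$, and $q=p$. The optimal path therefore solves (11), with $\tau(h)=t$ for $h=p(0)$. By (12), $1-J(1,q)\ge R_\mu(t)$. ∎

Lemmas 4 and 5 prove the first claim of the theorem.

Now let $T>1$. The maximum defining $\Delta=\Delta(T,\mu)$ is attained, because the ratio is upper semicontinuous and tends to $-\infty$ as $h\downarrow0$. From the definitions, $R_\mu(t)<1/T$ for $t<\Delta$, and $R_\mu(t)>1/T$ for $t>\Delta$. By (2), $D\to\Delta$ in probability.

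It remains to prove uniform integrability. Since $|\operatorname{supp}W_t|\ge\dim W_t$, the rank increases at rate at least $n-r(t)$. Fix $\phi\in(1/T,1)$. The time $D'$ to reach rank $\lceil\phi n\rceil$ then has a bounded second moment, and the time $D''$ to reach rank $n$ has fourth moment $O(n^4)$. We always have $D\le D''$, and $\mathbb P[D>D']\le2^{k-\phi n}$ by (2). The Cauchy–Schwarz inequality now shows that $\mathbb E[D^2]$ is bounded. ∎

### Proof of Theorem 4

We use the standard relation between cuts and generic rank [5], [16]. Form a directed graph with one vertex for each initial packet and one for each packet produced by a transfer. Each vertex of the second kind receives edges from its two inputs. Let $\nu(t)$ be the largest number of vertex-disjoint paths from initial packets to packets read by time $t$.

By Menger's theorem, some set of $\nu(t)$ vertices meets all such paths. Everything read by time $t$ is a function of the symbols at these vertices. Distinguishing all $|\Sigma|^k$ objects therefore requires $\nu(t)\ge k$.

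Run the same schedule over $\mathbb F=\mathbb R$, with independent coefficients uniform on $[1,2]$. Consider the minor indexed by the starts and ends of $\nu(t)$ disjoint paths. It is a nonzero polynomial in the coefficients, since it equals $\pm1$ when the path edges have coefficient $1$ and all other edges have coefficient $0$. So the real rank is almost surely at least $\nu(t)$.

Lemmas 4 and 5 hold over $\mathbb R$, and give $\nu(t)\le nR_\mu(t)+o(n)$ in probability. For $t<\Delta(T,\mu)$, it follows that $\mathbb P[\nu(t)\ge k]\to0$. ∎

### Proof of Corollary 1

1) The regions $\Omega(h)$ grow with $\mu$, so $\Delta$ is nonincreasing. By (9), $A_\mu(h)>A_0(h)$ for $0<h<1$. At $h=1$ the ratio defining $\Delta$ is $1/T<\ln\frac T{T-1}$. Since the maximum is attained, the strict inequality follows.

2) Let $\mu>8$. For $h<h_*$, the inequality $g(x)\le h$ holds exactly when $x\le x_h$. So the complement of $\Omega(h)$ is $\{H\le h\}$. It lies in $\{\mu c(1-c)p(1-p)\le1\}$, whose area tends to zero as $\mu\to\infty$. For large $\mu$, all these $h$ have $A_\mu(h)>1/T$ and do not affect the maximum.

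Also $\Omega(h_*)\subseteq[(1-\zeta)^2,1]^2$, so $A_\mu(h_*)\le4\zeta^2$. Hence

$$\frac{1/T-4\zeta^2}{h_*}\ \le\ \Delta(T,\mu)\ \le\ \frac1{Th_*}.$$

By (10), $\zeta=\mu^{-1}+O(\mu^{-2})$ and $h_*=1-\mu^{-1}+O(\mu^{-2})$, which gives the expansion.

3) Suppose that $R_\mu$ is differentiable on $(0,\infty)$. By concavity its derivative is continuous, and it equals the minimizer $h(t)$ in the definition of $R_\mu(t)$. Comparing with $h=1$ and $h=0$ gives $A_\mu(h(t))\le t$ and $t\,h(t)\le1$. So $h(t)\to1$ as $t\to0$, and $h(t)\to0$ as $t\to\infty$. In particular, $h(t)$ takes every value $h\in(h_*,1)$. By Step 3 of Lemma 5, it does so at time $t=\tau(h)$. Then $\tau(h)\le1/h_*$ for all such $h$, which contradicts $\tau(h)\to\infty$ as $h\downarrow h_*$. ∎

### Proof of Theorem 5

Put $\theta=1/\mu$, and let $y_i(s,t)$ be the amount that node $i$ receives during $(s,t)$. We assign a charge to each reading of a node $i$ at a time $t$. If $t\ge\theta$ and the previous reading of $i$ was at a time $s\ge t-\theta$, the charge is $y_i(s,t)$. Otherwise it is $x_i(t)$.

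A node's content is determined by its earlier content and what it has received since. So everything the collector reads is a function of the charged data, and recovery requires a total charge of at least $1$.

Condition on the protocol, which is independent of the readings. The expected total charge by time $d$ is at most

$$Tde^{-\theta}+T\theta(1-e^{-\theta})+\int_0^\theta e^{-v}\int_{\theta\le t\le d}\ \sum_iy_i(t-v,t)\,dt\,dv .$$

The inner integral is at most $v$ times the total traffic in $[0,d]$, whose mean is at most $\mu Td$. Also $\mu\int_0^\theta ve^{-v}\,dv=\mu(1-e^{-\theta})-e^{-\theta}$. So the expected charge is at most $T\mu(1-e^{-\theta})(d+\theta^2)$, and Markov's inequality completes the proof. ∎
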